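\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{Separation of linked compact sets by group homotopies and narrow deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang's obstruction to classification by narrow neural networks concerns maps that are group homotopic to a homeomorphism. We ask whether such maps can separate compact sets in $\R^n$ that no homeomorphism separates. The answer is no for $n\le3$ and yes for every $n\ge5$; the case $n=4$ is left open. For low-dimensional polyhedra, under a finiteness condition on the fundamental group, we determine exactly which pairs can be separated. The criterion is given by Quillen's plus construction.
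\end{abstract}

\section{Introduction}

A deep neural network (DNN) whose layers are no wider than its input has little room in which to untangle data. If two classes form compact sets $A,B\subset\R^n$, their relative position may prevent every such network from reducing the dimension without mixing them.

Results of this kind rest on one of two hypotheses. The first is that the activation is a limit of injective maps, as in Johnson's theorem \cite{johnson}. This covers ReLU \cite{hanin} and the monotone activations studied by Ren and Lim \cite{renlim} by means of linking numbers. Such layers separate only what a homeomorphism separates. Conversely, sets lying in disjoint smooth balls are separated by leaky ReLU networks of width $n$ \cite{yzz}.

The second hypothesis is due to Yang \cite{yang}. It asks that a map $F:\R^n\to\R^n$ be \emph{group homotopic} to a homeomorphism, that is, joined to one by a homotopy with $H_{s+t}=H_t\circ H_s$. Trajectories of such a homotopy may merge, but they never come apart again. Yang deduces that $F$ cannot separate a link of nonzero degree.

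This suggests the following question. \emph{Can merging trajectories pull apart two compact sets that no homeomorphism can pull apart?}

Call $A$ and $B$ \emph{split} if a homeomorphism separates them, and \emph{separable} if a composition of homeomorphisms and maps of Yang's type does. Our main results, proved in Section~\ref{sec:main}, are as follows.

\medskip
\textbf{Result 1} If $n\le3$, every separable pair in $\R^n$ is split. For every $n\ge5$ there are a circle and an $(n-2)$-sphere in $\R^n$ which are not split, but which a single map group homotopic to the identity carries to opposite sides of a hyperplane.

\medskip
\textbf{Result 2} Let $\Omega$ be the unbounded component of $\R^n\setminus B$, and let $A\subset\Omega$ be a polyhedron of dimension $k\ge1$ with $n\ge2k+3$. Suppose that the largest perfect subgroup of $\pi_1\Omega$ is a union of finitely generated perfect groups. Then $A$ and $B$ are separable if and only if $A$ is null-homotopic in the plus construction $\Omega^+$.

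\medskip
In the same range, $A$ and $B$ are split if and only if $A$ is null-homotopic in $\Omega$ itself. The negative parts of Results 1 and 2 come from a refinement of Yang's degree argument, which shows that his maps agree on compact sets with acyclic maps. There is also an obstruction that acyclicity does not detect.

\medskip
\textbf{Result 3} For every $n\ge4$ there are two compact acyclic manifolds in $\R^n$ which are separated by an acyclic map but are not separable.

\medskip
Several ingredients have precedents. That every point of a manifold has a past under a semiflow is classical \cite{bhatia}, and semiflows on surfaces are well understood; see \cite{ciesielski} and its references. Lemma~\ref{lem:cell} is a case of the work of McMillan \cite{mcmillan} and Wright \cite{wright} on acyclic maps of $3$-manifolds, and we include a short proof along their lines. The double suspension theorem was used to produce unusual contractions in \cite{bcc,dj}. Daverman and Tinsley \cite{dt} realized plus constructions by acyclic maps of manifolds, and the idea of collapsing parallel copies of an acyclic complex comes from that line of work. Here the collapse is carried out by a semiflow on $\R^n$, in a prescribed position relative to the data. We know of no earlier study of the links that semiflows can separate.

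Section~\ref{sec:def} fixes the notions of separation, and Section~\ref{sec:acyclic} proves acyclicity. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:dnn} applies them to DNNs.

\section{Split pairs and separable pairs}\label{sec:def}

Throughout, $A$ and $B$ are disjoint nonempty compact subsets of $\R^n$, and $S^n=\R^n\cup\{\infty\}$. A \emph{cell} is an open set homeomorphic to $\R^n$. Homology has integer coefficients unless others are shown, and PL means piecewise linear.

\begin{definition}
The sets $A$ and $B$ are \emph{split} if they lie in disjoint cells. A continuous map $F:\R^n\to\R^n$ \emph{separates} them if $F(A)$ and $F(B)$ are split.
\end{definition}

This is \cite[Definition 4.1]{yang} with open balls. By shrinking each set inside its cell, we see that a pair is split exactly when a homeomorphism carries it into two disjoint round balls.

Let $H_t$, $0\le t\le1$, be a homotopy with $H_{s+t}=H_t\circ H_s$, where $H_0$ is a homeomorphism onto its image. Since $H_0\circ H_0=H_0$, we have $H_0=\mathrm{id}$. The formula $\phi_t=(H_{t/m})^m$, for any positive integer $m\ge t$, then defines a \emph{semiflow}: a jointly continuous family $(\phi_t)_{t\ge0}$ with $\phi_0=\mathrm{id}$ and $\phi_{s+t}=\phi_t\circ\phi_s$. So the maps group homotopic to a homeomorphism are exactly the \emph{time-one maps} $\phi_1$ of semiflows. This class is invariant under conjugation by homeomorphisms.

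\begin{definition}
Let $\G_n$ be the set of finite compositions of homeomorphisms and time-one maps of $\R^n$. A pair is \emph{separable} if some element of $\G_n$ separates it.
\end{definition}

Time-one maps need not be proper or onto. The next lemma removes this difficulty.

\begin{lemma}\label{lem:support}
For every semiflow $\phi$ on $\R^n$ and compact set $K$ there is a semiflow $\psi$, stationary outside a bounded set, with $\psi_1=\phi_1$ on $K$.
\end{lemma}

\begin{proof}
Choose $r_0$ with $|\phi_t(x)|\le r_0$ for $x\in K$ and $t\le1$, and radii $r_0<r_1<\cdots$ with a finite limit $r$. Let $D=\{|x|<r\}$. By uniform continuity, an orbit needs time at least some $\delta_i>0$ to cross the shell $r_i\le|x|\le r_{i+1}$ in either direction. Choose a continuous $w:D\to[1,\infty)$ which equals $1$ for $|x|\le r_0$ and is at least $\max(i,1/\delta_i)$ on the $i$th shell for $i\ge1$.

For $x\in D$ let $T(x)\in(0,\infty]$ be the first exit time from $D$. The function
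\[
s\longmapsto\int_0^s w(\phi_u(x))\,du
\]
is a homeomorphism $[0,T(x))\to[0,\infty)$, because $w\ge1$ and each crossing of a shell with $i\ge1$ contributes at least $1$. Its inverse $\tau(x,t)$ is continuous in $(x,t)$. By additivity of the integral, $\psi_t(x)=\phi_{\tau(x,t)}(x)$ is a semiflow on $D$, and $\psi_1=\phi_1$ on $K$.

If $x$ is in the $i$th shell and $i>t+3$, its $\psi$-orbit up to time $t$ stays in shells of index at least $i-t-2$. Hence $\tau(x,t)\le t/(i-t-2)$. So $\psi_t(x)-x\to0$ as $x\to\partial D$, locally uniformly in $t$, and we may extend $\psi$ by the identity.
\end{proof}

\section{Group homotopies and acyclic maps}\label{sec:acyclic}

\begin{definition}
A continuous map $G:\R^n\to\R^n$ is \emph{acyclic} if it is proper and its extension to $S^n$ induces an isomorphism $H_*(G^{-1}U)\to H_*(U)$ for every open $U\subset S^n$.
\end{definition}

Acyclic maps are onto, and their compositions are acyclic. A proper surjection is acyclic if each fibre has the \v Cech cohomology of a point with coefficients in $\Lambda=\mathbb Q/\mathbb Z$. This follows from the Vietoris--Begle theorem \cite[\S6.9]{spanier}, since $H^*(U;\Lambda)=\operatorname{Hom}(H_*(U),\Lambda)$ for open $U\subset S^n$.

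\begin{proposition}\label{prop:acyclic}
If a semiflow $\phi$ is stationary outside a bounded set, every $\phi_t$ is acyclic. Hence every element of $\G_n$ agrees with an acyclic map on any given compact set.
\end{proposition}

\begin{proof}
We may take $t=1$. The map $F=\phi_1$ is the identity near $\infty$, so it is proper and onto. Let $X=F^{-1}(y)$. Recall the Alexander duality isomorphism \cite[\S6.2]{spanier}
\[
H_q(\R^n,\R^n\setminus X;\Lambda)\longrightarrow\check H^{n-q}(X;\Lambda).
\]
Represent a class by $z\in H_q(\R^n,C;\Lambda)$, with $C$ compact and disjoint from a neighbourhood $V$ of $X$. Its image is represented by the slant product $d_0^*\omega/z\in H^{n-q}(V;\Lambda)$, where $\omega$ generates $H^n(\R^n,\R^n\setminus0)$ and
\[
d_0:V\times(\R^n,C)\to(\R^n,\R^n\setminus0),\qquad d_0(x,v)=v-x.
\]
Take $V=F^{-1}(O)$, where $O$ is an open ball about $y$ missing $F(C)$. Put $d_s(x,v)=\phi_s(v)-\phi_s(x)$ for $0\le s\le1$. This never vanishes on $V\times C$, because points that meet at time $s$ still coincide at time $1$.

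Contracting $O$ linearly to $y$, we deform $d_1$ further to $(x,v)\mapsto F(v)-y$, which does not depend on $x$. Thus every class in $\check H^*(X;\Lambda)$ is pulled back from a point, and $F$ is acyclic. The last assertion follows by applying Lemma~\ref{lem:support} to each factor.
\end{proof}

\section{Separability of linked compact sets under group homotopies}\label{sec:main}

\subsection{Dimension at most three}

\begin{lemma}\label{lem:cell}
Let $n\le3$, let $G$ be acyclic, and let $O$ be an open round ball. Every compact set $C\subset G^{-1}(O)$ lies in a cell contained in $G^{-1}(O)$.
\end{lemma}

\begin{proof}
For $n\le2$ an acyclic open set is itself a cell. Let $n=3$ and $O=\{|y|<r\}$. Choose $0<a<b<r$ with $|G|<a$ on $C$. The open subsets $\{|G|<a\}$ and $\{|G|>b\}$ of $S^3$ are connected. They therefore contain compact connected PL $3$-manifolds $M_0\supset C$ and $M_1\supset S^3\setminus G^{-1}(O)$, respectively. Put $E=S^3\setminus\operatorname{int}(M_0\cup M_1)$.

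A PL sphere in $S^3$ bounds a ball on each side, so it suffices to find one in $\operatorname{int}E$ that separates $M_0$ from $M_1$. Suppose there is none. Then $E$ is irreducible.

Take $m$ disjoint open intervals $J_i\subset(a,b)$. The sets $U_i=\{|G|\in J_i\}$ are disjoint and have $H_1(U_i)=0$. Generic levels of a PL approximation to $\min(|G|,r)$ give closed surfaces $S_i\subset U_i$ such that
\begin{enumerate}
\item[(1)] each $S_i$ meets a generic arc from $M_0$ to $M_1$ an odd number of times;
\item[(2)] any $1$-cycles on $S_i$ and on $S_j$, $i\ne j$, have linking number zero.
\end{enumerate}
Compress $\bigcup S_i$ in $E$, along discs with interiors disjoint from it, for as long as possible. Property (1) persists. So does (2), since a cycle on a compressed surface can be pushed within that surface off the two new discs.

At the end, (1) gives a component $T_i$ of each $S_i$ that separates $M_0$ from $M_1$. It is not a sphere, and it is incompressible by the usual innermost circle argument. By Kneser--Haken finiteness \cite[Theorem III.20]{jaco}, among sufficiently many disjoint closed incompressible surfaces in $E$ two are parallel. So for large $m$ two of the $T_i$ cobound a product $T\times[0,1]$. For curves $c,c'$ on $T$ with intersection number one,
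\[
\operatorname{lk}(c\times0,\,c'\times1)-\operatorname{lk}(c\times1,\,c'\times0)=\pm1.
\]
This contradicts (2).
\end{proof}

\begin{theorem}\label{thm:low}
For $n\le3$, every separable pair in $\R^n$ is split.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:acyclic}, an acyclic map carries $A$ and $B$ into disjoint open round balls. Apply Lemma~\ref{lem:cell} to each ball.
\end{proof}

\subsection{A collapsing semiflow in dimension at least five}

We use the following classical theorems.
\begin{enumerate}
\item[(T1)] A polyhedron of dimension $n\ge5$ is a topological manifold if the link of every point is simply connected and has the homology of $S^{n-1}$ (Cannon and Edwards \cite{cannon,edwards}).
\item[(T2)] A closed topological manifold homotopy equivalent to $S^n$, $n\ge5$, is homeomorphic to $S^n$ \cite{newman}.
\item[(T3)] An embedding into $\R^n$ of a neighbourhood of an $n$-cube agrees on the cube with a homeomorphism of $\R^n$. This follows from the Schoenflies theorem \cite{brown}.
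\item[(T4)] If $n\ge2k+2$, homotopic locally tame embeddings of a compact $k$-polyhedron in an open subset of $\R^n$ differ by a compactly supported homeomorphism of that subset \cite{gluck}. Locally tame means locally PL in suitable topological charts.
\item[(T5)] If $X$ is a compact $2$-polyhedron with $H^2(X)=0$ and $n\ge5$, any two PL embeddings of $X$ in $\R^n$ differ by a PL homeomorphism of $\R^n$. This is general position for $n\ge6$ and Price's theorem \cite{price} for $n=5$.
\end{enumerate}

\begin{proposition}\label{prop:collapse}
Let $n\ge5$, let $X\subset(-R,R)^{n-1}$ be a compact acyclic polyhedron, and let $K=[-R,R]^n$. There is a time-one map $F$ of $\R^n$ such that
\begin{enumerate}
\item[(i)] two distinct points of $K$ have the same image exactly when they lie in one slice $X\times\{s\}$;
\item[(ii)] $F(K)\cap K=\emptyset$;
\item[(iii)] some point of $F(\partial K)$ is joined to $\infty$ by a path that otherwise misses $K\cup F(K)$.
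\end{enumerate}
\end{proposition}

\begin{proof}
Let $S$ be the boundary of $[-1,1]^n$, and let $\theta$ embed $[-R,R]^{n-1}$ affinely in the interior of one face. Write $Y=\theta(X)$. Let $q:\R^n\to N$ be the quotient map that collapses each dilate $rY$, $0<r\le1$, to its own point. This relation is closed and $q$ is proper, so $N$ is locally compact and metrizable.

The maps $z\mapsto\lambda z$, $0\le\lambda\le1$, respect the relation. Hence $N$ is contractible and carries the semiflow
\[
\psi_t(q(z))=q(4^{-t}z).
\]

We claim that $N$ is homeomorphic to $\R^n$. Let $Q$ be a regular neighbourhood of $Y$ in $S$. It is acyclic, so $\Sigma=\partial Q$ is a homology $(n-2)$-sphere. Moreover $Q$ is the mapping cylinder of a map $\Sigma\to Y$, so $Q/Y$ is the cone on $\Sigma$. The space $N$ is locally Euclidean away from the points $q(rY)$, $0\le r\le1$. Each of these points has a cone neighbourhood, whose base is
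\[
L_0=S/Y\quad(r=0),\qquad L_1=\text{the suspension of }\Sigma\quad(0<r<1),\qquad L_2=Q/\Sigma\quad(r=1).
\]

Only the last case needs explanation. Use coordinates $(x,\log r)\in Q\times[-1,1]$. Let $m_\lambda:Q\to Q$ fix $Y$ and multiply the cylinder coordinate, which vanishes on $Y$, by $\lambda$. The map $((x,s),\lambda)\mapsto(m_\lambda x,\lambda s)$ is a homeomorphism
\[
\partial(Q\times[-1,1])\times(0,1]\longrightarrow(Q\times[-1,1])\setminus(Y\times\{0\}),
\]
and it takes $Y\times\{-1\}\times\{\lambda\}$ onto the collapsed set $Y\times\{-\lambda\}$. So the image of $Q\times[-1,1]$ in $N$ is the cone on
\[
\partial(Q\times[-1,1])\big/(Y\times\{-1\})\;\cong\;Q\cup_\Sigma\operatorname{cone}(\Sigma)\;\cong\;L_2 .
\]

Each $L_i$ is a polyhedron, and is a PL manifold except at one or two points with link $\Sigma$. Each is simply connected with the homology of $S^{n-1}$. For $L_1$ this is clear. The other two are quotients of $S$ by the acyclic subpolyhedra $Y$ and $S\setminus\operatorname{int}Q$. In the open cone on $L_i$ the only links are $L_i$, $L_1$ and $S^{n-1}$, so $N$ is a manifold by (T1).

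The manifold $N$ is contractible and coincides with $\R^n$ outside a compact set. Its one-point compactification is therefore a closed manifold homotopy equivalent to $S^n$. The claim follows from (T2).

Now embed $K$ in $N$ by
\[
j(x,s)=q\Big(\big(\tfrac52+\tfrac{s}{2R}\big)\,\theta(x)\Big).
\]
The same formula embeds a neighbourhood of $K$, so by (T3) $j$ extends to a homeomorphism $h:\R^n\to N$. Put $F=h^{-1}\psi_1h$. The set $j(K)$ occupies the radii $[2,3]$, and $\psi_1$ moves it to the radii $[\frac12,\frac34]$. This gives (i) and (ii). For (iii), start on a lateral face of $\psi_1j(K)$, leave the cone over the image of $\theta$, and go out radially.
\end{proof}

\subsection{A criterion for separability}

For a connected CW complex $\Omega$, let $P$ be the largest perfect subgroup of $\pi_1\Omega$. The plus construction $\Omega\to\Omega^+$ is characterized by two properties \cite{hh}. It induces the quotient map $\pi_1\Omega\to\pi_1\Omega/P$, and it is a homology isomorphism for all local coefficients on $\Omega^+$. It is functorial up to homotopy, and $U^+$ is contractible when $U$ is acyclic.

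\begin{theorem}\label{thm:plus}
Let $B\subset\R^n$ be compact, let $\Omega$ be the unbounded component of its complement, and let $A\subset\Omega$ be a compact polyhedron of dimension $k\ge1$, where $n\ge2k+3$.
\begin{enumerate}
\item[(a)] The pair is split if and only if $A\to\Omega$ is null-homotopic.
\item[(b)] If the pair is separable, then $A\to\Omega^+$ is null-homotopic.
\item[(c)] Suppose that $P$ is a union of finitely generated perfect groups. If $A\to\Omega^+$ is null-homotopic, then a single time-one map carries $A$ and $B$ to opposite sides of a hyperplane.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A cell containing $A$ and missing $B$ lies in $\Omega$. Conversely, if $A$ is null-homotopic, (T4) moves it to a distant translate of itself while fixing $B$.

(b) By Proposition~\ref{prop:acyclic} there are an acyclic map $G$ and a cell $O$ that contains $G(A)$ and misses $G(B)$. Then $U=G^{-1}(O)$ is acyclic and $A\subset U\subset\Omega$. So $A\to\Omega^+$ factors through the contractible space $U^+$.

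(c) \emph{Step 1: an acyclic complex.} In a finitely generated perfect group, each generator $x_i$ equals a product $w_i$ of commutators. The $2$-complex of the presentation $\langle x_i\mid x_i^{-1}w_i\rangle$ is acyclic. For each such subgroup of $P$, map this complex to $\Omega$ so that its fundamental group maps onto the subgroup. Attaching a cone on the wedge of all these complexes kills exactly $P$ and preserves homology with local coefficients, so it produces $\Omega^+$.

By compactness, $A$ is null-homotopic in $\Omega\cup\operatorname{cone}(X)$ for a finite subwedge $X$. If $k=1$, the loops of $A$ lie in $P$, and we enlarge $X$ so that $A\to\Omega$ factors through $X$ up to homotopy.

\emph{Step 2: placing it in a hyperplane.} Up to homotopy equivalence, $X$ is a $2$-polyhedron in $\R^4$. To recall why, represent the relators by disjoint curves in a handlebody in $\R^3$. After crossing changes inside the handlebody they form a trivial link in $\R^3$, so they bound disjoint discs with interiors in $\R^3\times(0,\infty)$. Add these discs and collapse away the $3$-simplices of the handlebody.

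Since $n\ge5$, we may take $X\to\Omega$ to be a PL embedding. By (T5) we may then change coordinates so that $X=X\times\{0\}\subset\R^{n-1}\times\R$. Choose $\varepsilon>0$ with $X\times[-\varepsilon,\varepsilon]\subset\Omega$, and put
\[
\Omega_0=\Omega\setminus\big(X\times\{s:|s|\ge\varepsilon\}\big).
\]
We have removed a closed polyhedron of dimension at most $3$, so $(\Omega,\Omega_0)$ is $(n-4)$-connected. In particular, $\Omega_0$ is connected.

\emph{Step 3: adjusting $A$.} After a homeomorphism with compact support in $\Omega$, we may assume that
\begin{equation}\label{eq:adjust}
A\cap(X\times\R)=\emptyset,\qquad A\text{ is null-homotopic in }\Omega_0\cup\operatorname{cone}(X).
\end{equation}
The first condition is general position, as $k+3<n$. If $k\ge2$, the second follows from $k+1\le n-4$, since attaching the cone to both $\Omega$ and $\Omega_0$ preserves the connectivity of the pair. If $k=1$, we first use (T4) to move $A$ into a regular neighbourhood of $X$ in $\Omega_0$, and the second condition is then immediate.

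\emph{Step 4: collapsing.} Choose a cube $K=[-R,R]^n$ whose interior contains $A$, $B$, $X$ and the part of the null-homotopy that lies in $\Omega_0$. Let $F$ be given by Proposition~\ref{prop:collapse}. A slice $X\times\{s\}$ that meets $B$ misses $\Omega_0$. So by (i) and (ii), $F(\Omega_0\cap K)$ misses $K\cup F(B)$.

Let $\Omega'$ be the unbounded component of the complement of $K\cup F(B)$. The connected set $F(\partial K)$ also misses $K\cup F(B)$, and it lies in $\Omega'$ by (iii). Each point of $A$ is joined to $\partial K$ in $\Omega_0\cap K$, so $F(A)\subset\Omega'$. Since $F$ is constant on $X$, it extends as a constant over the cone. By \eqref{eq:adjust}, $F|_A$ is null-homotopic in $\Omega'$. Finally, $F$ is injective near $A$, so $F|_A$ is a locally tame embedding by invariance of domain.

These conclusions are unaffected by conjugation, so we may return to the original coordinates. By (T4), a homeomorphism $e$ with compact support in $\Omega'$ carries $F(A)$ to a translate of $A$ far from $F(B)$. As $e$ fixes $K\cup F(B)$, the time-one map $eFe^{-1}$ sends $A$ to this translate and $B$ to $F(B)$.
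\end{proof}

For an example, let $I$ be the binary icosahedral group, which is perfect of order $120$. For every $n\ge4$ there is a smooth knotted $(n-2)$-sphere $Z\subset S^n$ whose exterior fibres over the circle, with fibre a compact acyclic manifold $V$ such that $\partial V=S^{n-2}$ and $\pi_1V=I$. For $n=4$ this is Zeeman's $5$-twist-spun trefoil \cite{zeeman}. Ordinary spinning raises $n$ by one. It replaces $V$ by $V\times S^1$ with a $2$-handle attached along the circle factor, and so preserves these properties.

\begin{corollary}\label{cor:knot}
Let $n\ge5$ and place $Z$ in $\R^n$. A polygonal simple closed curve $A$ disjoint from $Z$ is separable from $Z$ if and only if their linking number is zero. In that case one time-one map makes them linearly separable. In particular, there are separable pairs in $\R^n$ that are not split.
\end{corollary}

\begin{proof}
The linking number gives an exact sequence $1\to I\to\pi_1\Omega\to\mathbb Z\to1$. Hence $P=I$ and $\pi_1\Omega^+=\mathbb Z$. Apply Theorem~\ref{thm:plus}. For the last assertion, let $A$ represent a nontrivial element of $I$.
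\end{proof}

\begin{remark}
Two notions of linking appear in \cite{yang}. In Definition 2.1 there only $A$ moves, and in Definition 2.2 both sets move. The inseparability theorem \cite[Theorem 4.1]{yang} is argued for the second notion. For the first, it is true when $n\le3$ by Theorem~\ref{thm:low}, and false when $n\ge5$ by Corollary~\ref{cor:knot}.
\end{remark}

\subsection{An obstruction beyond acyclicity}

Now let $n\ge4$ and place $\infty$ on $Z$. Let $V_+,V_-\subset\R^n$ be the fibres of the knot exterior over two opposite points of the circle.

\begin{theorem}\label{thm:pages}
The pair $V_+,V_-$ is separated by an acyclic map, but it is not separable.
\end{theorem}

\begin{proof}
Collapse every fibre of the knot exterior to a point. The quotient of $S^n$ is the join $S^{n-2}*S^1=S^n$. This gives an acyclic map of $\R^n$ sending $V_+$ and $V_-$ to distinct points.

For the second assertion we work in $S^n$. It is the union of regular neighbourhoods of $V_+$ and $V_-$, each homeomorphic to $V\times[0,1]$, along the double $\Sigma$ of $V$. Thus $S^n\setminus(V_+\cup V_-)\cong\Sigma\times\R$ has fundamental group $\Gamma=I*I$. Its inclusions in $S^n\setminus V_-$ and $S^n\setminus V_+$ induce homomorphisms $\alpha,\beta:\Gamma\to I$. These are injective on both free factors, so their kernels are free by the Kurosh theorem.

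A \emph{wall} for a pair $(A,B)$ is a compact subset of $S^n\setminus(A\cup B)$ that meets every path from $A$ to $B$. Call the pair \emph{locked} if there is a principal $\Gamma$-bundle $E$ over $S^n\setminus(A\cup B)$ such that
\begin{enumerate}
\item[(1)] the associated $I$-bundles $\alpha_*E$ and $\beta_*E$ extend over $S^n\setminus B$ and $S^n\setminus A$, respectively;
\item[(2)] $E$ is nontrivial on every neighbourhood of every wall.
\end{enumerate}

A split pair is not locked, since it has a wall with a simply connected neighbourhood. The pair $(V_+,V_-)$ is locked by the universal cover of $\Sigma\times\R$. Indeed (1) is clear. For (2), any neighbourhood of a wall contains a closed hypersurface homologous to $\pm\Sigma$. This cannot lift, because the universal cover of $\Sigma$ is noncompact and so has $H_{n-1}=0$.

\emph{Claim.} Let $(A,B)$ be locked and let $f$ be acyclic with $f(A)\cap f(B)=\emptyset$. Suppose that the fibres of $f$ have spherical diameter less than $\frac12\operatorname{dist}(A,B)$. Then $(f(A),f(B))$ is locked.

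Each fibre $f^{-1}(y)$ lies in an open round ball $D$ that misses $A$ or misses $B$. First let $y\notin f(A)\cup f(B)$, and suppose that $D$ misses $B$; the other case is symmetric. For a small ball $O$ about $y$, the set $f^{-1}(O)$ is acyclic and lies in $D\setminus A$. The holonomy group of $E$ on it is therefore perfect. It lies in $\ker\alpha$, because $\alpha_*E$ extends over $D$. A perfect subgroup of a free group is trivial, so $E$ is trivial on $f^{-1}(O)$.

If instead $y\in f(A)$, then $D$ meets $A$ and so misses $B$, and the extension of $\alpha_*E$ is trivial on $D$. Thus this extension is trivial near every fibre over $S^n\setminus f(B)$. The symmetric statement holds for $\beta_*E$.

The map $f$ is a quotient map with connected fibres, so locally constant functions on preimages of open sets descend. Applying this to transition functions and to bundle isomorphisms, we obtain a bundle $E'$ over $S^n\setminus(f(A)\cup f(B))$ which satisfies (1) and pulls back to a restriction of $E$. The preimage of a wall is a wall, so $E'$ also satisfies (2). This proves the claim.

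Now let $(A,B)$ be locked, and let $\phi$ be a semiflow, stationary outside a bounded set, with $\phi_1(A)\cap\phi_1(B)=\emptyset$. Then $\phi_t(A)$ and $\phi_t(B)$ are disjoint for $0\le t\le1$, and so stay at distance at least some $d>0$. For large $m$ the acyclic map $\phi_{1/m}$ moves points by less than $d/4$, so its fibres have diameter less than $d/2$. Applying the claim $m$ times shows that $(\phi_1(A),\phi_1(B))$ is locked.

Homeomorphisms also preserve locked pairs. By Lemma~\ref{lem:support}, an element of $\G_n$ therefore either makes $V_+$ and $V_-$ meet or sends them to a locked pair.
\end{proof}

Here $V_+$ is acyclic and $\pi_1(\R^n\setminus V_-)$ is finite. Some restriction on $\dim A$ is thus necessary in Theorem~\ref{thm:plus}(c).

\section{Applications to classification in deep learning}\label{sec:dnn}

A DNN $Net:\R^n\to\R^m$, with $1\le m<n$, is a composition of affine maps and activation maps $\mu:\R^k\to\R^k$. We do not require the activations to act coordinatewise. The network has width at most $n$ if all its layers have dimension at most $n$. It \emph{classifies} $A$ and $B$ if $Net(A)\cap Net(B)=\emptyset$.

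\begin{proposition}\label{prop:net}
Suppose that a DNN of width at most $n$ classifies $A$ and $B$. If its activations are group homotopic to homeomorphisms, the pair is separable. If they are locally uniform limits of continuous injections, the pair is split.
\end{proposition}

\begin{proof}
Pad each layer to $\R^n$, replacing $\mu$ by $\mu\times\mathrm{id}$. Then $Net=p\circ G$, where $p$ is projection onto the first $m$ coordinates. Disjointness of the two compact images survives small perturbations. So we may assume that the affine factors of $G$ are invertible and, in the second case, that its activations are injective.

Choose a continuous $u:\R^m\to[0,1]$ equal to $0$ on $pG(A)$ and to $1$ on $pG(B)$. For large $c$, the homeomorphism $x\mapsto x+c\,u(px)\,e_n$ carries $G(A)$ and $G(B)$ to opposite sides of a hyperplane. Hence $G$ separates the pair. In the first case $G\in\G_n$. In the second, $G$ agrees with a homeomorphism on $A\cup B$ by (T3).
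\end{proof}

Together with Theorem~\ref{thm:low} and Corollary~\ref{cor:knot}, this gives the following comparison of the two hypotheses in the introduction.

\begin{theorem}\label{thm:net}
\begin{enumerate}
\item[(a)] Let $n\le3$. A DNN of width at most $n$ whose activations are group homotopic to homeomorphisms classifies only split pairs.
\item[(b)] Let $n\ge5$. There are a circle $A$, an $(n-2)$-sphere $B$, a map $\mu:\R^n\to\R^n$ group homotopic to the identity, and a linear functional $\ell$, such that $\ell\circ\mu$ classifies $A$ and $B$. No DNN of width at most $n$ whose activations are locally uniform limits of continuous injections classifies this pair, whatever its depth.
\end{enumerate}
\end{theorem}

Part (a) applies, for instance, to the Whitehead link. That link has degree zero and is trivial up to link homotopy, so it lies outside the obstruction in \cite{yang}. Part (b) shows that $\mu$ is not a limit of homeomorphisms. In particular, it cannot be approximated by flow maps of differential equations on $\R^n$.

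\begin{remark}
The map $\mu$ in (b) cannot be a coordinatewise activation, because a coordinatewise time-one map is monotone. Suppose that the scalar function attains its maximum $M$ on $[a,b]$ only at interior points. Let $G$ be an acyclic map agreeing with the activation on $[a,b]^n$, and let $O$ be a small ball about $(M,\dots,M)$. The connected set $G^{-1}(O)$ meets this cube but not its boundary, so it lies inside the cube. Then $G$ omits part of $O$, which is impossible. Minima are excluded in the same way.
\end{remark}

\section{A summary}

Letting trajectories merge adds no separating power in dimensions at most three. From dimension five on it does. For the pairs covered by Theorem~\ref{thm:plus}(c), its exact effect is to replace the complement of one class by its plus construction. Theorem~\ref{thm:pages} shows that from dimension four on it still achieves less than general acyclic maps.

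We have not decided whether every separable pair in $\R^4$ is split, or whether the hypothesis on $P$ in Theorem~\ref{thm:plus}(c) can be removed. A test case for the first question is Zeeman's knot together with an essential circle of linking number zero.

\end{document}
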